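# The Number of Local Optima of SVMs in Pseudo-Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Haasdonk showed that a support vector machine (SVM) with an indefinite kernel separates convex hulls in a pseudo-Euclidean space $\mathbb R^{(p,q)}$, and he gave examples with $2^q$ local optima. We determine the worst-case order of the number of solutions of the hard margin problem. For fixed $p,q\ge1$, the largest number of strict local optima on $n$ training points is
$$\Theta\big(n^{\min\{p+1,\ \lfloor (p+q+1)/2\rfloor\}}\big),$$
and the largest number of isolated stationary points is $\Theta(n^{\lfloor (p+q+1)/2\rfloor})$. The lower bounds come from a construction that uses a single negative eigenvalue repeatedly. For the soft margin problem with $q\ge2$ we obtain $\Omega(n^{p+q})$ strict local optima. This exponent is optimal if the $k$-set conjecture holds in dimension $p+q+1$. We also show that Haasdonk's uniqueness criterion for $p=1$ fails in $\mathbb R^{(2,1)}$.

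**Keywords:** support vector machine, indefinite kernel, pseudo-Euclidean space, local optima, Upper Bound Theorem

## 1 Introduction

Many similarity measures used in pattern recognition are not conditionally positive definite. With such a kernel, SVM training is a nonconvex problem, and the usual solvers only guarantee a stationary point [10]. Haasdonk [7] explained what these points mean. The training data embed in a space $\mathbb R^{(p,q)}$, where $p$ and $q$ count the positive and negative eigenvalues of the centered kernel matrix, and the SVM separates convex hulls in that space.

He also described two extreme situations in $\mathbb R^{(1,q)}$. There can be $2^q$ local optima [7, Lemma 5], and under a positivity condition the solution is unique [7, Lemma 6]. He proposed the number of local optima as a subject for further study.

We determine the worst-case order of this number for the hard margin problem and every signature. It depends more on $p$ than on $q$. One negative eigenvalue already permits order $n^{\lfloor p/2\rfloor+1}$ strict local optima. With $p+1$ negative eigenvalues the order is $n^{p+1}$, and further negative eigenvalues do not increase it. The upper bounds are short, and the contribution lies in the examples that attain them.

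The closest earlier constructions come from quadratic programming. Pardalos and Vavasis [12] use a linear function minus one square that vanishes at exponentially many points. Chen and Xia [4] do this with linearly many variables and transfer it to the simplex, using penalties and placing the linear term inside a square. We use these devices too, and exponential behaviour with one negative eigenvalue is not in itself new. However, the rank of the simplex programs in [4] grows with the number of variables, so they do not address a fixed signature. The cost of finding one local solution with few negative eigenvalues is studied in [9].

Our use of zigzags on decreasing scales follows the idea of deformed products [2], which was applied to regularization paths of convex SVMs in [6]. Edelsbrunner and Pach [5] obtain a similar exponent for Betti numbers of Euclidean Čech complexes, also by matching the Upper Bound Theorem. We know of no previous sharp count for indefinite SVMs.

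Section 2 fixes the notation and Section 3 gives the construction. Section 4 contains the main result, Section 5 treats the soft margin, and Section 6 concerns uniqueness. We conclude in Section 7. The proofs are collected in the appendix.

## 2 Notation

The space $\mathbb R^{(p,q)}$ is $\mathbb R^{p+q}$ with the inner product $\langle z,z'\rangle=z^TMz'$, where $M=\operatorname{diag}(\mathbf 1_p,-\mathbf 1_q)$. The first $p$ coordinates are called real and the others imaginary. A quadratic function has *type* $(p,q)$ if it can be written as
$$G(\alpha)=\text{const}+c^T\alpha+\tfrac12\langle A\alpha,A\alpha\rangle$$
with a linear map $A$ into $\mathbb R^{(p,q)}$. We write $a_i$ for the columns of $A$. Affine substitutions and the addition of affine functions preserve the type.

### 2.1 SVM

Let $x_1,\dots,x_n\in\mathbb R^{(p,q)}$ have labels $y_i\in\{\pm1\}$, with both labels present. Put $w=w(\alpha)=\sum_i\alpha_iy_ix_i$. For $C\in(0,\infty]$, we write the SVM dual as
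$$\min\ J(\alpha)=\tfrac12\langle w,w\rangle-\sum_i\alpha_i\quad\text{on}\quad D_C=\{\alpha:\ 0\le\alpha_i\le C,\ y^T\alpha=0\}.\tag{SVM}$$
By [7, Proposition 1 and (12)], this covers every symmetric kernel whose centered kernel matrix has at most $p$ positive and at most $q$ negative eigenvalues.

A feasible point is *stationary* if no feasible direction has negative derivative. A *strict local optimum* is a strict local minimum of $J$. We count strict optima and isolated stationary points, since even a convex SVM can have a continuum of solutions.

The case $C=\infty$ is the *hard margin* problem. It also describes the solutions for finite $C$ in which no coefficient equals $C$. A point $\alpha\in D_\infty$ is stationary exactly when some $b\in\mathbb R$ satisfies
$$y_i(\langle w,x_i\rangle+b)\ge1\ \text{ for all } i,\quad\text{with equality if }\alpha_i>0.\tag{1}$$
Both labels occur, so $\alpha\ne0$. Multiplying (1) by $\alpha_i$ and summing gives $\langle w,w\rangle=\sum_i\alpha_i>0$. Hard margin solutions therefore have no training errors and pass the sign test $\langle w,w\rangle>0$ of [7, Section 6].

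Let $L_C(n,p,q)$ be the largest number of strict local optima over all labelled data. Let $S(n,p,q)$ be the largest number of isolated stationary points for $C=\infty$.

### 2.2 Regular Points

Let $G$ be quadratic on a polyhedron $P$, and let $\alpha$ lie in the relative interior of a face $F$. We call $\alpha$ *regular* if

- the linear function $v\mapsto\nabla G(\alpha)^Tv$ attains its minimum over $P$ exactly on $F$, and
- the Hessian form of $G$ is nondegenerate on the direction space of $F$.

If this restricted form is positive definite, $\alpha$ is a *regular minimum*.

These are the usual conditions of strict complementarity and nondegeneracy. Regular points are isolated stationary points, and regular minima are strict local minima. Both persist under small changes of the coefficients of $G$: the critical point on $\operatorname{aff}F$ moves continuously, and the remaining conditions are strict inequalities.

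A nonempty compact set $\Omega\subset P$ is a *well* of $G$ if all minimizers of $G$ on $\Omega$ are interior to $\Omega$, relative to $P$. A well remains a well under small changes of $G$. Small closed balls around strict local minima are wells. If $G\ge0$ and its zero set is a disjoint union of $K$ nonempty compact sets, then small closed neighbourhoods of these sets are $K$ disjoint wells.

We need the following elementary case of a standard genericity principle [13].

**Lemma 1 (Generic Linear Terms).** *If a quadratic function $G$ has $K$ disjoint wells in a polytope $P$, then there are arbitrarily small vectors $c'$ such that $G(\alpha)+c'^T\alpha$ has at least $K$ regular minima on $P$.*

## 3 Quadratic Functions with Many Minima

For $\beta\in[0,1]^N$ define
$$t=\sum_i\beta_i,\qquad s=\tfrac12+\sum_i(-1)^i\beta_i,\qquad u=\sum_i(2i-1)\beta_i .$$
We use two functions that are nonnegative on the cube:
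$$V=u-t^2=\sum_i\beta_i(1-\beta_i)+2\sum_{i<j}\beta_j(1-\beta_i),\tag{2}$$
$$W=u-t^2+s^2-\tfrac14=4\sum_{i<j,\ j-i\text{ odd}}\beta_j(1-\beta_i).\tag{3}$$
The zero set of $W$ is the *staircase* of points $(1,\dots,1,\lambda,0,\dots,0)$ with $0\le\lambda\le1$. It is a path with $N$ edges, and its $N+1$ vertices are the zeros of $V$. Along each edge, $s$ runs once between $-\frac12$ and $\frac12$.

Summing $V$ over independent blocks of variables multiplies the numbers of zeros, but each block costs one imaginary direction. We can instead use $W$ on a block and add a square that prescribes its value of $s$ in terms of later blocks. This leaves one zero on each edge. The square can be chosen to cancel a negative square, because
$$\sigma^2-\ell^2+\tfrac1{16}(3\sigma+5\ell)^2=\tfrac1{16}(5\sigma+3\ell)^2.\tag{4}$$
The net cost of such a block is one real direction.

**Proposition 2 (Coupled Staircases).** *Let $0\le r<m$ and $N_1,\dots,N_m\ge1$. There is a quadratic function $G$ of type $(r,m-r)$ that is nonnegative on $\prod_k[0,1]^{N_k}$ and has exactly*
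$$\prod_{k\le r}N_k\ \prod_{k>r}(N_k+1)$$
*zeros there. All zeros lie in the product of the simplices $\Sigma_k=\{1\ge\beta_1\ge\dots\ge\beta_{N_k}\ge0\}$.*

*If $r\le m-2$, one can also arrange that $\langle h,a_i\rangle=1$ for all $i$, for some vector $h$ with $\langle h,h\rangle<0$.*

The second step turns such a function into training data. We place the points in $\mu$ small clusters. The cluster centers determine, to leading order, the total weight of each cluster. The function $G$ determines how this weight is distributed within the clusters.

**Proposition 3 (Realization by Training Data).** *Let $I_1,\dots,I_\mu$, with $\mu\ge2$, partition $\{1,\dots,n\}$ into nonempty sets. Assume either that $C=\infty$, or that $\mu=2$ and $2/C$ is not an integer. Put*
$$\Delta=\Big\{\alpha:\ 0\le\alpha_i\le C,\quad \sum_{i\in I_k}\alpha_i=2\ \ (k<\mu),\quad \sum_{i\in I_\mu}\alpha_i=2(\mu-1)\Big\}.$$
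*Let $G$ have type $(r,r')$ and $K$ regular minima on $\Delta$, and let $1\le p'\le\mu-1$.*

*Then there are $n$ labelled points in $\mathbb R^{(r+p',\,r'+\mu-1-p')}$ for which (SVM) has at least $K$ regular points with no training errors and $\langle w,w\rangle>0$. If $p'=\mu-1$, these are regular minima.*

## 4 Number of Solutions in $\mathbb R^{(p,q)}$

For $q=0$ the problem is convex. For $p=0$ the hard margin problem has no stationary point, because $\langle w,w\rangle>0$ is impossible. Our main result covers all other signatures.

**Proposition 4 (Hard Margin Solutions).** *Let $p,q\ge1$.*

*i) For $m=\min\{p+1,\lfloor(p+q+1)/2\rfloor\}$ and $n\ge2m$,*
$$\big(\lfloor n/m\rfloor-1\big)^m\ \le\ L_\infty(n,p,q)\ \le\ 4^{m+1}\binom nm .$$

*ii) For $m=\lfloor(p+q+1)/2\rfloor$ and $n\ge 2m$, the same two bounds hold for $S(n,p,q)$.*

*iii) For $q\ge2$ and $n\ge4$, we have $L_\infty(n,1,q)=\lfloor n^2/4\rfloor$.*

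The bounds are uniform in the dimension. For $n\ge4m$ they place the count between $(n/2m)^m$ and $4(4en/m)^m$. The exponents in i) begin as follows.

| | $q=1$ | $q=2$ | $q=3$ | $q=4$ | $q\ge5$ |
|---|---|---|---|---|---|
| $p=1$ | 1 | 2 | 2 | 2 | 2 |
| $p=2$ | 2 | 2 | 3 | 3 | 3 |
| $p=3$ | 2 | 3 | 3 | 4 | 4 |
| $p=4$ | 3 | 3 | 4 | 4 | 5 |

The solutions we construct are regular, so the lower bounds hold on open sets of training data. In particular, for $n>p+q$ the centered kernel matrix can have exactly $p$ positive and $q$ negative eigenvalues.

Part iii) shows how far the example of [7, Lemma 5] can be improved with a hard margin. For $q\ge2$, obtaining $2^q$ strict local optima in $\mathbb R^{(1,q)}$ requires $\lceil2^{q/2+1}\rceil$ points. That many points suffice already in $\mathbb R^{(1,2)}$.

Parts i) and ii) differ for $q\ge p+3$. In this range there are data for which almost all isolated stationary points are saddles, although all of them satisfy (1) and pass the sign test.

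## 5 Bounded Coefficients

For finite $C$, a solution can have many coefficients equal to $C$, and the count can be larger.

A *$j$-facet* of $n$ points in general position in $\mathbb R^D$ is an oriented hyperplane through $D$ of them with exactly $j$ points on its positive side. Let $\kappa_D(n)$ be the largest number of $j$-facets, over all $j$ and all such point sets.

**Proposition 5 (Soft Margin Solutions).** *Let $0<C<\infty$, $d=p+q\ge1$ and $n>d+1$.*

*i) If $q\ge2$, then $L_C(n,p,q)\ge\lfloor (n-2)/(2d)\rfloor^{d}$.*

*ii) If $p,q\ge1$, there are data with at least $\lfloor (n-2)/(3d-3)\rfloor^{d-1}$ strict local optima that have no training errors and satisfy $\langle w,w\rangle>0$.*

*iii) In all cases, $L_C(n,p,q)\le1+(d+1)3^{d+1}\kappa_{d+1}(n)$.*

The optima constructed for i) have $\langle w,w\rangle<0$. Part ii) loses one power of $n$, but its optima pass the sign test.

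For fixed $D$ it is known that $\kappa_D(n)=O(n^{D-\varepsilon_D})$ with some $\varepsilon_D>0$ [1, 15]; see the survey [14]. For $q\ge2$ the soft margin count therefore lies between $\Omega(n^{p+q})$ and $O(n^{p+q+1-\varepsilon})$, where $\varepsilon>0$ depends on $p+q$. We do not close this gap. By the $k$-set conjecture in dimension $D$ we mean the bound $\kappa_D(n)\le n^{D-1+o(1)}$. If it holds for $D=p+q+1$, then the exponent in i) is optimal.

## 6 Limits of Uniqueness

A hard margin stationary point determines points $z^\pm=2\sum_{y_i=\pm1}\alpha_ix_i/\sum_i\alpha_i$ in the convex hulls of the two classes. Suppose that $z^+$ and $z^-$ have positive squared distance from each other, and that each has positive squared distance from all other points of its own hull. For $p=1$ the pair $z^\pm$ is then unique [7, Lemma 6].

The condition on the hulls holds automatically if each class is *Euclidean*, meaning that the inner product is positive definite on the directions of its affine hull. Even this does not give uniqueness once $p\ge2$.

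**Proposition 6 (Euclidean Classes).** *In both of the following statements $C=\infty$, both classes are Euclidean, and the optima have pairwise different pairs $z^\pm$.*

*i) There are four points in $\mathbb R^{(2,1)}$ with two global optima.*

*ii) For every positive multiple $n$ of $10$, there are $n$ points with $q=1$ and at least $2^{n/5}$ strict local optima. Their squared distances are the squares of a metric. The negative eigenvalue of the centered kernel matrix can be arbitrarily small in absolute value relative to the largest eigenvalue.*

In ii), the number $p$ grows with $n$.

## 7 Conclusion

Two restrictions limit the number of strict local optima of a hard margin SVM in $\mathbb R^{(p,q)}$. An optimum has at most $p+1$ support vectors, and different optima belong to different faces of a polytope in $\mathbb R^{p+q+1}$. For $p,q\ge1$, the stronger of the two resulting bounds has the right order. For the soft margin, the exact order remains open.

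These are worst-case counts, and they do not imply large differences in test error. Indeed, adding the stationarity inequalities of two solutions gives $\langle w-w',w-w'\rangle\le0$. Their real parts are thus no farther apart than their imaginary parts. The solutions in our hard margin examples have nearly equal normal vectors, which is compatible with the observation, reported in [7, Section 5], that different local solutions often perform similarly.

## A Proofs

**Proof of Lemma 1 (Generic Linear Terms).** For small $c'$, each well contains a local minimum. A local minimum that is regular is a regular minimum. It therefore suffices to show that all stationary points are regular when $c'$ avoids finitely many proper affine subspaces.

Write $\nabla G(\alpha)=H\alpha+g$, and denote the direction space of a face $F$ by $F_0$. Let $\alpha\in\operatorname{relint}F$ be stationary for the perturbed function. Its gradient is minimized over $P$ on a face $F'\supseteq F$, so
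$$c'\in-g-H(\operatorname{aff}F)+(F'_0)^\perp .$$
If $F'\ne F$, this affine subspace is proper because $\dim F'>\dim F$. If $F'=F$ and the Hessian form is degenerate on $F_0$, then $Hv\in F_0^\perp$ for some nonzero $v\in F_0$, and the subspace is again proper. There are finitely many pairs $F,F'$. □

**Proof of Proposition 2 (Coupled Staircases).** Identity (2) follows by expanding $t^2$. For (3), let $E$ and $O$ be the sums of the variables with even and odd index. Then
$$s^2-\tfrac14-t^2=E-O-4EO,\qquad u+E-O=4\sum_j\lfloor j/2\rfloor\beta_j .$$
Exactly $\lfloor j/2\rfloor$ indices $i<j$ have parity opposite to $j$, which gives (3).

If $W=0$, then $\beta_j>0$ implies $\beta_{j-1}=1$ for $j\ge2$, so $\beta$ is on the staircase. The converse is clear from (3), and (2) identifies the zeros of $V$. On the edge with $\beta_j=\lambda$ we have $s=(-1)^j(\lambda-\frac12)$. Hence each value in $(-\frac12,\frac12)$ is taken by $s$ at exactly $N$ points of the staircase.

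Now let $t_k,s_k,V_k,W_k$ refer to block $k$. Put
$$N=\max_kN_k,\qquad \rho=\frac1{10N},\qquad \tau_k=\rho^kt_k,\qquad\sigma_k=\rho^ks_k .$$
Choose an orthonormal basis $o_1,\dots,o_m$ of Euclidean $\mathbb R^m$ such that, for $k\le r$, the first $k$ coordinates of $o_k$ vanish. For example, let $o_k$ be the $(k+1)$-st unit vector for $k\le r$ and complete the basis. Set $\ell_k=o_k^T\tau$ and
$$G=\sum_{k\le r}\Big(\rho^{2k}W_k+\tfrac1{16}(3\sigma_k+5\ell_k)^2\Big)+\sum_{k>r}\rho^{2k}V_k .\tag{5}$$
Every term is nonnegative on the cube. Since $\sum_k\tau_k^2=\sum_k\ell_k^2$, identity (4) gives
$$G=\text{affine function}+\tfrac1{16}\sum_{k\le r}(5\sigma_k+3\ell_k)^2-\sum_{k>r}\ell_k^2 .\tag{6}$$
Thus $G$ has type $(r,m-r)$.

By (5), $G$ vanishes exactly when each block $k>r$ is a staircase vertex and each block $k\le r$ is a staircase point with
$$s_k=-\frac{5\ell_k}{3\rho^k}.\tag{7}$$
For $k\le r$, the form $\ell_k$ depends only on the blocks after $k$, and
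$$|\ell_k|\le N\sum_{j>k}\rho^j\le\rho^k/9 .$$
The right side of (7) therefore has absolute value at most $5/27<1/2$. Choose the blocks in the order $m,m-1,\dots,1$. There are $N_k+1$ choices for $k>r$ and exactly $N_k$ choices for $k\le r$. This proves the count. Each staircase lies in its simplex $\Sigma_k$.

Finally, let $r\le m-2$. Take $o_m$ proportional to $(\rho^{-1},\dots,\rho^{-m})$, and choose $o_r,\dots,o_1$ in this order. The vector $o_k$ must lie in a coordinate subspace of dimension $m-k$ and be orthogonal to $o_m,o_{k+1},\dots,o_r$. These are $r-k+1<m-k$ conditions, so such a unit vector exists. Complete the basis.

Now $\ell_m$ is a nonzero multiple of the sum of all variables. By (6), all $a_i$ then have the same nonzero last imaginary coordinate. A suitable vector $h$ on that axis has the required properties. □

**Proof of Proposition 3 (Realization by Training Data).** Drop the constant term of $G$. Choose a symmetric $(\mu-1)\times(\mu-1)$ matrix $\Gamma$ with $\Gamma\mathbf 1=\mathbf 1$, having $p'$ eigenvalues $1$ and all other eigenvalues $-1$. It is the Gram matrix of a basis $g_1,\dots,g_{\mu-1}$ of $\mathbb R^{(p',\mu-1-p')}$. Put $g_\mu=0$.

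Give $I_\mu$ the label $-1$ and the other blocks the label $+1$. For $\delta>0$, define points in the orthogonal sum of this space and $\mathbb R^{(r,r')}$ by
$$y_ix_i=\big(g_k+\tfrac12\delta^2c_ig_1,\ \delta a_i\big),\qquad i\in I_k.\tag{8}$$
Let $B\alpha$ be the vector of the first $\mu-1$ block sums, and put $\zeta=B\alpha-2\cdot\mathbf 1$. Using $\sum_i\alpha_i=2\cdot\mathbf 1^TB\alpha-y^T\alpha$ and $\Gamma\mathbf 1=\mathbf 1$, we obtain
$$J(\alpha)=y^T\alpha-2(\mu-1)+\tfrac12\zeta^T\Gamma\zeta+\delta^2R_\delta(\alpha),\tag{9}$$
where
$$R_\delta(\alpha)=G(\alpha)+\tfrac12(c^T\alpha)(\Gamma\zeta)_1+\tfrac18\delta^2\Gamma_{11}(c^T\alpha)^2 .$$
We have $\Delta=\{\alpha\in D_C:\zeta=0\}$, and $R_0=G$ on $\Delta$.

Fix a regular minimum $\alpha^*$ of $G$ on $\Delta$, and let $U=\{i:0<\alpha_i^*<C\}$. The assumption on $C$ ensures that $U$ meets every block. Keep $\alpha_i=\alpha_i^*$ for $i\notin U$. With further unknowns $\lambda\in\mathbb R^{\mu-1}$ and $\eta\in\mathbb R$, put
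$$\omega=\nabla R_\delta(\alpha)+B^T\Gamma\lambda+\eta y$$
and consider the square linear system
$$\omega_i=0\ \ (i\in U),\qquad B\alpha-2\cdot\mathbf 1=\delta^2\lambda,\qquad y^T\alpha=0.\tag{10}$$

For $\delta=0$, this is the Lagrange system of $R_0$ on the face of $\Delta$ containing $\alpha^*$ in its relative interior. The rows of $B$ and $y^T$, restricted to $U$, are independent. The Hessian of $R_0$ is positive definite on their common kernel, and $\Gamma$ is invertible. The system is therefore nonsingular, and its solution has $\alpha=\alpha^*$.

For $i\notin U$, we can shift weight between $i$ and an index of $U$ in the same block. Regularity then gives
$$\omega_i>0\ \text{ if }\alpha_i^*=0,\qquad\omega_i<0\ \text{ if }\alpha_i^*=C.\tag{11}$$

For small $\delta>0$, system (10) remains nonsingular, and its solution converges to the solution for $\delta=0$. Thus $0<\alpha_i<C$ on $U$, and (11) still holds. With $b=-1+\delta^2\eta$, equations (9) and (10) give
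$$y_i(\langle w,x_i\rangle+b)-1=(\nabla J(\alpha)+by)_i=\delta^2\omega_i .\tag{12}$$
By (11), the gradient is minimized over $D_C$ exactly on the face where the coordinates outside $U$ agree with $\alpha^*$. Equation (12) also shows that there are no training errors for small $\delta$. Moreover, $\langle w,w\rangle\to4(\mu-1)>0$.

The direction space of this face is $F_0=\{v:\operatorname{supp}v\subseteq U,\ y^Tv=0\}$. On it, the Hessian form of $J$ is
$$(Bv)^T\Gamma Bv+\delta^2v^TH_\delta v,\qquad H_\delta=\nabla^2R_\delta .\tag{13}$$
A nonzero vector $v$ in the kernel of this restricted form would solve the homogeneous version of (10), with $\lambda=Bv/\delta^2$ and a suitable $\eta$. Hence the form is nondegenerate and $\alpha$ is regular.

If $p'=\mu-1$, then $\Gamma$ is the identity. Suppose that (13) were nonpositive at unit vectors of $F_0$ along a sequence $\delta\to0$. A limit point $v$ of these vectors would satisfy $Bv=0$ and $v^TH_0v\le0$. This contradicts the choice of $\alpha^*$, so $\alpha$ is a regular minimum for small $\delta$.

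One sufficiently small $\delta$ works for all $K$ choices of $\alpha^*$ and keeps the resulting points distinct. □

**Proof of Proposition 4 (Hard Margin Solutions).**

*Upper bound by supports.* Let $\alpha$ be a strict local optimum with support $U$. The space $F_0=\{v:\operatorname{supp}v\subseteq U,\ y^Tv=0\}$ has dimension $|U|-1$, and both signs of each of its vectors are feasible directions. Strict optimality gives $\langle w(v),w(v)\rangle>0$ for all nonzero $v\in F_0$. Hence $|U|\le p+1$.

Moreover, $\alpha$ is the unique critical point of the strictly convex function $J|_{F_0}$, so $U$ determines $\alpha$. If $m=p+1$ and $n\ge2m$, there are thus at most $(m+1)\binom nm$ strict local optima. If $p=1$, each support consists of one point from each class, which leaves at most $\lfloor n^2/4\rfloor$ possibilities.

*Upper bound by faces.* Let $m=\lfloor(p+q+1)/2\rfloor$ and $n\ge2m$. Let $P$ be the convex hull of the points $(y_ix_i,y_i)$. For a stationary $\alpha$, let $F(\alpha)$ be the smallest face of $P$ containing the points with $\alpha_i>0$. By (1), the functional $(x,\eta)\mapsto\langle w,x\rangle+b\eta$ is at least $1$ on $P$ and equals $1$ on $F(\alpha)$.

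Suppose that $\alpha\neq\alpha'$ are stationary and $F(\alpha)=F(\alpha')$. Then all convex combinations of $(\alpha,b)$ and $(\alpha',b')$ satisfy (1). The segment between $\alpha$ and $\alpha'$ consists of stationary points, and $J$ is constant on it. Its endpoints are neither isolated stationary points nor strict optima. Both counts are therefore bounded by the number of nonempty faces of $P$.

Let $P$ have dimension $D\le2m+1$ and $n'\le n$ vertices. The Upper Bound Theorem [11] bounds its face numbers by those of the cyclic polytope with the same parameters. That polytope has $\sum_{i=0}^D2^{D-i}h_i$ nonempty faces, where
$$h_i=h_{D-i}=\binom{n'-D+i-1}{i}\le\binom nm\qquad(0\le i\le D/2).$$
The sum is at most $4^{m+1}\binom nm$. Together with the support bound, this proves all the upper bounds.

*Lower bounds for $m\ge2$.* Split $n$ into $m$ integers $n_k\ge\lfloor n/m\rfloor$, and apply Proposition 2 with $N_k=n_k-1$. The simplex $\Sigma_k$ has $n_k$ vertices. Scaled barycentric coordinates identify $\prod_k\Sigma_k$ with the polytope $\Delta$ for $\mu=m$ and $C=\infty$.

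Lemma 1 and Proposition 3 now give at least $(\lfloor n/m\rfloor-1)^m$ regular points in signature
$$(r+p',\ 2m-1-r-p'),\qquad0\le r\le m-1,\quad1\le p'\le m-1 .$$
We may append zero coordinates to reach any larger signature.

For i), take $p'=m-1$ and $r=\max\{0,m-q\}$. Then $m-r\le q$ and
$$r+p'=\max\{m-1,\,2m-1-q\}\le p .$$
The points obtained are regular minima.

For ii), the same choice works if $p\ge m-1$. Otherwise take $r=0$ and $p'=p$, and use $2m-1-p\le q$.

For iii), take $m=2$ and $r=0$. The exact count in Proposition 2 is then $n_1n_2=\lfloor n^2/4\rfloor$.

*Lower bounds for $m=1$.* Here $p=q=1$. For $n=2$, take two distinct points on the real axis. For $n\ge3$, use one block with $N_1=n-2$ and $r=0$, which has $n-1$ zeros. Add a second block consisting of one variable that does not occur in $G$. Lemma 1 and Proposition 3, with $\mu=2$, give $n-1$ regular minima in $\mathbb R^{(1,1)}$. □

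**Proof of Proposition 5 (Soft Margin Solutions).** Replacing $(x_i,\alpha,C)$ by $(x_i/\sqrt\theta,\theta\alpha,\theta C)$, with $\theta>0$, multiplies $J$ by $\theta$ and preserves the decision values. We may therefore choose $C$ freely in each part. A lower bound is trivial if its base is zero.

i) Let $C=1$, $N=\lfloor(n-2)/(2d)\rfloor$ and $\nu=dN$. Take $G$ and $h$ from Proposition 2 with $m=d$, $r=p$ and all $N_k=N$. Label its $\nu$ variables $+1$. Add $n-1-\nu\ge\nu+1$ variables with label $-1$ and $a_i=0$, $c_i=0$. The polytope
$$P=\Big\{\alpha\in[0,1]^{n-1}:\ \sum_{i<n}y_i\alpha_i=-1\Big\}$$
projects onto $[0,1]^\nu$. The zero set of $G$ on $P$ thus consists of at least $N^d$ disjoint compact fibres. By Lemma 1, we can change $c$ so that $G$ has at least $N^d$ regular minima on $P$.

Choose $g$ with $\langle h,g\rangle=1$, and set
$$y_ix_i=\delta a_i+\tfrac12\delta^3c_ig\quad(i<n),\qquad x_n=2h/\delta,\quad y_n=+1.$$
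The face $\alpha_n=1$ of $D_1$ is $P$. On this face, $\sum_i\alpha_i=2+2\sum_{i\le\nu}\alpha_i$ and
$$\tfrac12\langle w,w\rangle=\frac{2\langle h,h\rangle}{\delta^2}+2\sum_{i\le\nu}\alpha_i+\delta^2\Big(c^T\alpha+\tfrac12\langle A\alpha,A\alpha\rangle\Big)+O(\delta^4).$$
The remainder is a quadratic polynomial with coefficients $O(\delta^4)$. Up to a constant, $J/\delta^2$ is therefore a small perturbation of $G$ on $P$. For small $\delta$, it has at least $N^d$ regular minima there.

Uniformly on $P$, we have $\partial_iJ=O(1)$ for $i<n$, while
$$\partial_nJ=4\langle h,h\rangle/\delta^2+O(1)\longrightarrow-\infty .$$
All vertices of $D_1$ are $0/1$ vectors, so every vertex $v$ outside $P$ has $v_n=0$. For small $\delta$ it follows that $\nabla J(\alpha)^T(v-\alpha)>0$ for all $\alpha\in P$. The regular minima on $P$ are hence regular minima on $D_1$.

ii) Let $N=\lfloor(n-2)/(3d-3)\rfloor$, $\nu=(d-1)N$ and $C=2/(\nu+\frac12)$. Apply Proposition 2 with $m=d-1$, $r=p-1$ and all $N_k=N$, and rescale its variables to $[0,C]$.

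Let $I_1$ consist of these variables and $\nu+1$ additional ones. Let $I_2$ consist of $n-2\nu-1\ge\nu+1$ further variables. The added variables do not occur in $G$. The polytope $\Delta$ projects onto $[0,C]^\nu$, so $G$ has at least $N^{d-1}$ disjoint wells in $\Delta$. Apply Lemma 1 and Proposition 3 with $\mu=2$ and $p'=1$.

iii) We count faces of a projection of the feasible set, as is done for box constraints in [8]. Here the projection is a $k$-set polytope; see [3].

Let $C=1$ and $D=d+1$. Put $\beta_i=\alpha_i$ for positive points and $\beta_i=1-\alpha_i$ for negative points. The feasible set becomes
$$\Big\{\beta\in[0,1]^n:\sum_i\beta_i=k\Big\},$$
where $k$ is the number of negative points. With $v_i=(x_i,y_i)\in\mathbb R^D$, the vector $(w,\sum_i\alpha_i)$ differs from $\sum_i\beta_iv_i$ by a constant. Thus $J=\Psi(\sum_i\beta_iv_i)$, where $\Psi$ is a quadratic function of the first $d$ coordinates minus the last coordinate.

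Suppose there are $K$ strict local optima. Keeping $\Psi$ and the feasible set fixed, move the $v_i$ slightly into general position. There are still $K$ disjoint wells. Changing the last coordinates of the $v_i$ changes the linear term freely. By Lemma 1, we may therefore assume both general position and $K$ regular minima.

Their images are stationary points of $\Psi$ on the image $Z$ of the feasible set. Suppose two images lay in the relative interior of the same face of $Z$. The derivative of $J$ along the segment between the two minima would then vanish at both ends. Since $J$ is quadratic, it would be constant on the segment, contradicting strictness. So $K$ is at most the number of nonempty faces of $Z$.

The polytope $Z$ has dimension $D$, since $n>D$ and $0<k<n$. Let a linear functional $\varphi$ be maximized on a facet, and let $\theta$ be the $k$-th largest of the values $\varphi(v_i)$. The maximizing coefficient vectors are those with $\beta_i=1$ for $\varphi(v_i)>\theta$ and $\beta_i=0$ for $\varphi(v_i)<\theta$.

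The facet has dimension $D-1$, so at least $D$ points lie on the hyperplane $\varphi=\theta$. By general position there are exactly $D$. The hyperplane is therefore a $j$-facet with $k-D\le j<k$, and $Z$ has at most $D\kappa_D(n)$ facets. Each facet is an affine image of a section of a $D$-cube, so it has at most $3^D$ nonempty faces. Adding $Z$ itself gives the bound. □

**Proof of Proposition 6 (Euclidean Classes).** i) Take the positive points $(3,2,1),(3,-2,-1)$ and the negative points $(0,-2,1),(0,2,-1)$. Each class spans a segment of squared length $12$. For $z^+=(3,2s,s)$ and $z^-=(0,-2t,t)$ with $s,t\in[-1,1]$, the squared distance is
$$Q=9+4(s+t)^2-(s-t)^2\ge5 .$$
Equality holds exactly at $(s,t)=\pm(1,-1)$. If each class has total weight $\lambda$, then $J=\frac12\lambda^2Q-2\lambda$, whose minimum over $\lambda\ge0$ is $-2/Q$. This gives two global optima.

ii) Write $n=10m$. Apply Proposition 2 with all $N_k=4$ and $r=m-1$, and then Lemma 1 on $\prod_k\Sigma_k$. Add a last block consisting of one variable with $a_i=0$ and $c_i=0$. Apply Proposition 3 with $\mu=m+1$, $p'=m$ and $C=\infty$.

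By (8), the negative class is the origin, and the $5m$ positive points $v_i$ satisfy $\langle v_i,v_i\rangle>0$ for small $\delta$. There is one imaginary coordinate. Eliminating the coefficient of the origin shows that
$$f(\gamma)=\tfrac12\Big\langle\sum_i\gamma_iv_i,\sum_i\gamma_iv_i\Big\rangle-2\sum_i\gamma_i$$
has at least $4^m=2^{n/5}$ strict local minima on $\gamma\ge0$.

Append $5m$ real coordinates with unit vectors $e_i$, and take the new training points
$$x_i^\pm=(\pm v_i/2,\ \Lambda e_i)$$
with labels $\pm1$. Their objective is
$$J(\alpha^+,\alpha^-)=f\Big(\frac{\alpha^++\alpha^-}2\Big)+\tfrac12\Lambda^2\,\|\alpha^+-\alpha^-\|_2^2 .$$
Every strict local minimum $\gamma$ of $f$ gives the strict local optimum $\alpha^+=\alpha^-=\gamma$.

Different strict optima have different $w$. Otherwise $\sum_i\alpha_i=\langle w,w\rangle$ would also agree, and $J$ would be constant on the segment between them. The vector $z^+-z^-=2w/\langle w,w\rangle$ determines $w$, so the pairs $z^\pm$ differ as well.

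The Gram matrix of either class is $\Lambda^2I$ plus a fixed matrix. Both classes are therefore Euclidean for large $\Lambda$. The distance between $x_i^+$ and $x_i^-$ is the fixed positive number $\langle v_i,v_i\rangle^{1/2}$. All other distances between distinct points are $\sqrt2\Lambda+O(1/\Lambda)$. A triangle contains at most one pair of the first kind, so all triangle inequalities hold for large $\Lambda$.

Finally, the centered kernel matrix is a positive semidefinite matrix minus a rank-one matrix independent of $\Lambda$. It has a negative eigenvalue because the problem is nonconvex. This eigenvalue stays bounded, while the largest one grows like $\Lambda^2$. □

## References

[1] N. Alon, I. Bárány, Z. Füredi, and D. J. Kleitman. Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing*, 1:189–200, 1992.

[2] N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. In *Advances in Discrete and Computational Geometry*, Contemporary Mathematics 223, pages 57–90. AMS, 1999.

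[3] A. Andrzejak and E. Welzl. In between k-sets, j-facets, and i-faces: (i, j)-partitions. *Discrete & Computational Geometry*, 29:105–131, 2003.

[4] Y. Chen and Y. Xia. Standard quadratic programming is NP-hard with one negative direction. arXiv:2612.16731, 2026.

[5] H. Edelsbrunner and J. Pach. Maximum Betti numbers of Čech complexes. arXiv:2310.14801, 2023.

[6] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3:168–195, 2012.

[7] B. Haasdonk. Feature space interpretation of SVMs with non positive definite kernels. Internal Report 1/03, Institut für Informatik, Universität Freiburg, 2003.

[8] M. Hladík, M. Černý, and M. Rada. A new polynomially solvable class of quadratic optimization problems with box constraints. *Optimization Letters*, 15:2331–2341, 2021.

[9] A. Kontogiannis, A. Pagourtzis, and I. Panageas. The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880, 2026.

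[10] H.-T. Lin and C.-J. Lin. A study on sigmoid kernels for SVM and the training of non-PSD kernels by SMO-type methods. Technical report, National Taiwan University, 2003.

[11] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

[12] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization*, 1:15–22, 1991.

[13] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research*, 4:425–430, 1979.

[14] U. Wagner. k-Sets and k-facets. In *Surveys on Discrete and Computational Geometry: Twenty Years Later*, Contemporary Mathematics 453, pages 443–514. AMS, 2008.

[15] R. T. Živaljević and S. T. Vrećica. The colored Tverberg's problem and complexes of injective functions. *Journal of Combinatorial Theory, Series A*, 61:309–318, 1992.
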